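# Lower bounds on the cost of measuring an empirical convergence rate of randomised quasi-Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence exponent of a randomised quasi-Monte Carlo rule can be fitted to errors estimated from $R$ independent randomisations of $N$ points. We ask how much precision $RN$ function values can give, in a local minimax sense as $R\to\infty$. The results cover randomly shifted base-two lattice sequences and digitally shifted Sobol' points in every dimension $d$. They also cover scrambled Sobol' points when the first $N$ lie in distinct orthants and $2^d/(RN)\to\infty$.

Under moment conditions, a fit that uses every block of each randomisation never has a larger asymptotic variance than the fit to the prefixes, and no analysis of the same randomisations improves on it. For Gaussian block errors with a hierarchical covariance and an exponent of at most $-1/2$, it is also optimal among all algorithms that choose $RN$ arbitrary points in advance. Choosing the points adaptively can at most halve the variance.

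For Gaussian errors with independent blocks and the window $2^{10},\dots,2^{20}$, the asymptotic standard error falls from $0.137/\sqrt R$ to $0.081/\sqrt R$. No algorithm goes below $0.057/\sqrt R$ uniformly over nearby integrands.

## 1 Introduction

Measuring a convergence rate costs far more than computing the integral. Case [3] fits the exponents of option-pricing integrands over the sample sizes $2^{10},\dots,2^{20}$ with $512$ randomisations, so one exponent takes more than $5\times10^8$ function values. Proposition 1 of that paper gives the asymptotic variance of the fitted slope. It does not say whether the same budget could give a shorter interval.

Many alternatives are available. One could analyse the same values differently, give more randomisations to some sample sizes than to others, evaluate fragments of many point sets, or let the values already seen decide where to evaluate next. A lower bound has to cover all of these, including algorithms that never run the rule whose exponent they estimate.

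This paper proves such a bound. Its contributions are:

- A block estimator that needs no additional function values. With finite fourth moments, its asymptotic variance is at most that of the protocol of [3] (Section 3).
- A proof that this estimator is locally minimax among all analyses of $R$ randomisations, at every stationary error law with finite moments of order sixteen and positive variances (Section 4.2).
- The exact local minimax constant over all non-adaptive algorithms with $RN$ evaluations, for hierarchical Gaussian errors with exponent $\beta\le-1/2$. Adaptive algorithms gain at most a factor of two (Section 4.3).
- The resulting efficiency of the protocol. For its Gaussian calibration family and default window it uses $2.87$ times the optimal non-adaptive budget, and this factor grows linearly with the number of sample sizes (Section 5).

The lower bounds treat the integrand as a black box. For scrambled points they need a high dimension, as in the Asian contracts of [3].

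### 1.1 Related work

*Error estimation.* Intervals for an integral from independent randomisations are compared in [9] and surveyed in [14]. The closest work is [3], from which we take the finite-window slope, the protocol and the delta-method argument. Treating consecutive sub-nets as replicates is Owen's internal replication [13], and Snyder [17] estimates errors from several partitions of one sequence. Our estimator combines that idea with independent randomisations. Its comparison with the protocol is a standard Rao–Blackwell argument. The lower bounds are the main new results.

*Lower bounds for integration.* Averaging over random integrands built on disjoint cells goes back to Bakhvalov [1]; see [2] for a version aimed at scrambled nets. Those bounds concern the error in the integral. We know of no earlier bound with a sharp constant for estimating the exponent of a given rule.

*Designs for variance components.* The optimality of balanced designs is a classical question for random-effects models [8, 11]. In those models observations within a block are positively correlated. A rule that converges faster than Monte Carlo has negative correlation, and Lemma 3 treats this opposite ordering for arbitrary sets of evaluation points.

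*Adaptive sampling.* Castro, Lugosi and Savalle [4] bound the power of adaptive tests for correlation when each round reveals a chosen part of a fresh Gaussian vector. Here an algorithm may return to a vector after seeing some of its entries. Lemma 2 bounds the Fisher information in that setting.

### 1.2 Notation

The fit window $\mathcal W$ consists of $L\ge2$ consecutive powers of two, $n_1<\dots<n_L=N$. The integrand $f$ on $[0,1)^d$ has integral $\alpha$, and $\sigma_\ell$ is the root mean square error of one randomisation with $n_\ell$ points. As in [3], the target is the least-squares slope

$$
\beta_{\mathcal W}=\sum_{\ell=1}^Lw_\ell\log\sigma_\ell,\qquad
w_\ell=\frac{12\,\bigl(\ell-\frac{L+1}2\bigr)}{L(L^2-1)\log2}.
$$

The weights increase with $\ell$ and satisfy $w_{L+1-\ell}=-w_\ell$. We write $\Phi$ for the standard normal distribution function.

## 2 The randomised rules

### 2.1 Blocks

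One randomisation consists of uniformly distributed points $X_i$, indexed by an abelian group $H$ of order $N$. The rule with $n_\ell$ points averages over a subgroup $H_\ell$, where $H_1\subset\dots\subset H_L=H$. We call $H_\ell$ the *prefix* of size $n_\ell$, and its cosets the *blocks* of that size. We assume stationarity:

**(S)** For each $h\in H$, the families $(X_{i+h})_{i\in H}$ and $(X_i)_{i\in H}$ have the same law.

For Sobol' points $x_i$, the group is $\{0,\dots,N-1\}$ under binary addition without carries, and the blocks are aligned runs of consecutive points. Translating the index by $h$ shifts every point digitally by $x_h$. A random digital shift absorbs this shift. So do a linear matrix scramble with digital shift [10] and a nested uniform scramble [12]. Hence (S) holds for all three.

For a base-two lattice sequence [6], $X_i=\{U+iz/N\}$ with $U$ uniform and $z_1$ odd. Here $H=\mathbb Z_N$, the subgroup $H_\ell$ consists of the multiples of $N/n_\ell$, and $U$ absorbs the translation. The shifted grid used for calibration in [3] is the case $d=1$.

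### 2.2 Cells

The lower bounds need room for many disjoint copies of the rule.

**(C)** The cube has a partition into $KN$ cells, labelled $(c,i)$ with $1\le c\le K$ and $i\in H$. A randomisation determines a uniformly distributed pair $(c,h)$ and places $X_i$ in cell $(c,i+h)$ for every $i$.

For a shifted lattice, cut the first coordinate into intervals of length $1/(KN)$. Any $K$ is possible. The same cells work for digitally shifted Sobol' points when $K$ is a power of two.

For scrambled Sobol' points the cells are the $2^d$ orthants of side $1/2$. The vector of first digits of $x_i$ is linear in $i$, and both scrambles add to it one uniform vector of $\mathbb F_2^d$. Suppose that the first $N$ points lie in distinct orthants. Their first digits then form a subspace of size $N$, and its cosets give (C) with

$$K=2^d/N.$$

Distinctness follows from Sobol's Property A when $N\le2^d$. The direction numbers of Joe and Kuo [7] have this property up to dimension $1111$. For the Asian contract of [3], with $d=121$ and $N=2^{20}$, this gives $K=2^{101}$.

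## 3 The block estimator

The protocol of [3] estimates $\sigma_\ell$ from the $R$ prefixes of size $n_\ell$. By (S), every other block of that size has the same error distribution. The block estimator uses them all.

> **Algorithm 1** (Convergence exponent from all blocks)
>
> 1. Evaluate $f$ on $R$ independent randomisations of $N$ points. Let $\bar\alpha$ be the mean of all $RN$ values.
> 2. For each $\ell$, compute the means of all $RN/n_\ell$ blocks of size $n_\ell$. Let $\tilde s_\ell^2$ be their mean squared deviation from $\bar\alpha$.
> 3. Return $\tilde\beta=\sum_\ell w_\ell\log\tilde s_\ell$, with the jackknife-$t$ interval obtained by deleting whole randomisations.

Let $y\in\mathbb R^H$ have entries $y_i=f(X_i)-\alpha$. Let $A_\ell$ be the orthogonal projection that replaces each entry by its mean over the block of size $n_\ell$. Define

$$
\psi_h=\frac12\sum_{\ell=1}^Lw_\ell\frac{(A_\ell y)_h^2}{\sigma_\ell^2},\qquad
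\psi=\frac1N\sum_{h\in H}\psi_h .
$$

By (S) these variables have mean $\frac12\sum_\ell w_\ell=0$. The asymptotic variance of the protocol in [3, Proposition 1] is $v_{\mathcal W}=\mathbb E\psi_0^2$.

**Proposition 1** (proof in Appendix A). *Fix a rule satisfying (S) and a window. Suppose that the errors have finite fourth moments and that every $\sigma_\ell$ is positive. As $R\to\infty$, $\sqrt R(\tilde\beta-\beta_{\mathcal W})$ converges in distribution to $\mathcal N(0,v_{\rm blk})$, where*

$$
v_{\rm blk}=\mathbb E\psi^2
=v_{\mathcal W}-\mathbb E\,\frac1N\sum_{h\in H}(\psi_h-\psi)^2\le v_{\mathcal W}.
$$

*If $v_{\rm blk}>0$, the jackknife-$t$ interval is asymptotically valid.*

The blocks of one randomisation need not be independent. Deleting whole randomisations accounts for their dependence.

## 4 Lower bounds

### 4.1 Integrands near a reference law

A constant estimator is exact for one integrand, so a lower bound must refer to a class. We use classes that fix the error distribution almost completely.

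Let $Z(f)\in\mathbb R^{H/H_1}$ hold the errors of the $2^{L-1}$ blocks of size $n_1$. The errors of larger blocks are averages of its entries. A *reference law* is a law $\mu$ on $\mathbb R^{H/H_1}$ with these properties:

- It is centred and invariant under translation of the index.
- It has finite moments of order sixteen.
- It gives a positive variance at every block size.

Such a law determines a slope $\beta_{\mathcal W}(\mu)$ and a variance $v_{\rm blk}(\mu)$. For $\delta>0$ put

$$
\mathcal F_\delta(\mu)=\{f:\ \text{all joint moments of } Z(f)\text{ of order at most }8\text{ are within }\delta\text{ of those of }\mu\}.
$$

The risk of an estimator $T$ is

$$
\mathcal R_\delta(T)=\sup_{f\in\mathcal F_\delta(\mu)}\mathbb E\bigl(T-\beta_{\mathcal W}(f)\bigr)^2 .
$$

Estimators may be randomised and may know the rule, $\mu$ and $\delta$.

Throughout this section, (S) and (C) hold and limits are taken as

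$$
R\to\infty,\qquad K/R\to\infty. \tag{1}
$$

The number $L$, the group $H/H_1$ with its subgroups, $\mu$ and $\delta$ stay fixed. Both $N$ and $d$ may vary with $R$. For the two shifted rules, (1) imposes no condition on $N$ or $d$. For scrambled Sobol' points it requires $2^d/(RN)\to\infty$.

### 4.2 Estimators that use the same randomisations

To give $\tilde\beta$ a finite risk, truncate it to a fixed bounded interval with $\beta_{\mathcal W}(\mu)$ in its interior. Assign it any value in that interval if some $\tilde s_\ell$ vanishes.

**Proposition 2** (proof in Appendix B). *Let $\mu$ be a reference law.*

*(a) For small $\delta$, the truncated block estimator satisfies*

$$
\limsup R\,\mathcal R_\delta(\tilde\beta)\le v_{\rm blk}(\mu)+O(\delta).
$$

*If $v_{\rm blk}(\mu)>0$, its normal approximation holds uniformly over $\mathcal F_\delta(\mu)$.*

*(b) For every $\delta>0$, every estimator $T$ computed from the points and function values of $R$ randomisations satisfies*

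$$
\liminf R\,\mathcal R_\delta(T)\ge v_{\rm blk}(\mu).
$$

Once the randomisations have been run, no other analysis improves on Algorithm 1 in this sense. The errors need not be Gaussian or follow a power law.

### 4.3 Arbitrary evaluation points

We now let an algorithm evaluate $f$ at any $RN$ points of the cube. It is *non-adaptive* if it chooses them, possibly at random, before it sees any value.

Fix $\beta\le-1/2$ and put $\rho=2^{2\beta}\le1/2$. Let $\mu_\beta$ be the centred Gaussian law with

$$\sigma_\ell^2=\rho^{\ell-1}$$

in which the covariance of two entries depends only on the size of the smallest block containing both. We call this covariance *hierarchical*, and construct it in Appendix C.1. The slope of $\mu_\beta$ is $\beta$. At $\beta=-1/2$ the entries are independent, which gives the errors of the Gaussian calibration family of [3] up to scale.

Define $r_L=1$ and $r_j=2^{L-j-1}$ for $j<L$, and

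$$
g_j=\frac{1-\rho}2\sum_{\ell\le j}w_\ell\,\rho^{j-\ell}\quad(j<L),\qquad
g_L=\frac12\sum_{\ell\le L}w_\ell\,\rho^{L-\ell},\qquad
v_*=2\sum_{j=1}^L\frac{g_j^2}{r_j}. \tag{2}
$$

**Proposition 3** (proof in Appendix C). *Let $\beta\le-1/2$, $\mu=\mu_\beta$ and $\delta>0$. Then $v_{\rm blk}(\mu_\beta)=v_*$, and under (1) the following bounds hold.*

*(a) Every non-adaptive algorithm $T$ with at most $RN$ evaluations satisfies*

$$
\liminf R\,\mathcal R_\delta(T)\ge v_* .
$$

*For every $a>0$ it also satisfies*

$$
\liminf\ \sup_{f\in\mathcal F_\delta(\mu_\beta)}\Pr\Bigl(|T-\beta_{\mathcal W}(f)|>\frac a{\sqrt R}\Bigr)\ge2\Phi\Bigl(-\frac a{\sqrt{v_*}}\Bigr).
$$

*(b) Every algorithm $T$ with at most $RN$ evaluations, adaptive or not, satisfies*

$$
\liminf R\,\mathcal R_\delta(T)\ge v_*/2 .
$$

By Proposition 2(a), Algorithm 1 attains both bounds in (a) as $\delta\to0$. Thus $v_*$ is the exact non-adaptive constant, and the adaptive constant lies between $v_*/2$ and $v_*$.

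The second bound in (a) also limits confidence intervals. Suppose a non-adaptive interval has half-width at most $a/\sqrt R$ and asymptotic coverage $95\%$ uniformly over the class. Applying the bound to its midpoint gives $a\ge\Phi^{-1}(0.975)\sqrt{v_*}$.

The proof fills the $K$ copies of the rule with independent Gaussian vectors and perturbs their covariance in the direction that is hardest for the slope. Lemma 2 bounds the information in any sequence of evaluations by a trace, with a factor of two as the only allowance for adaptivity. Lemma 3 then implies that complete copies of the rule maximise this trace per evaluation.

## 5 The size of the improvement

Under $\mu_\beta$, the prefix errors at sizes $n_\ell\le n_k$ have covariance $\sigma_k^2$. Proposition 1 of [3] therefore gives

$$
v_{\mathcal W}=\frac12\sum_{\ell,k}w_\ell w_k\,\rho^{|\ell-k|}. \tag{3}
$$

Table 1 evaluates (2) and (3) for the default window of [3].

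| $\beta$ | Protocol, $\sqrt{v_{\mathcal W}}$ | Algorithm 1 and non-adaptive bound, $\sqrt{v_*}$ | Adaptive bound, $\sqrt{v_*/2}$ | $v_{\mathcal W}/v_*$ |
|---|---|---|---|---|
| $-1/2$ | 0.137 | 0.081 | 0.057 | 2.87 |
| $-3/4$ | 0.125 | 0.074 | 0.052 | 2.86 |
| $-1$ | 0.116 | 0.070 | 0.049 | 2.77 |

*Table 1. Asymptotic standard errors, multiplied by $\sqrt R$, under $\mu_\beta$ for the window $2^{10},\dots,2^{20}$. The entries come from formulas and involve no simulation. The first entry is the value reported in [3].*

To first order, about $180$ randomisations analysed by blocks match $512$ analysed by prefixes in the first row. In the sense of Proposition 3, no algorithm can reduce the cost of the protocol there by a factor of $5.8$.

The gain grows with the window. Let $L\to\infty$ with $\rho$ fixed. For each fixed $i$, the ratio $\sum_\ell w_\ell w_{\ell+i}/\sum_\ell w_\ell^2$ is bounded by one in absolute value and tends to one. Also $g_L/w_L\to1/(2-2\rho)$ and $g_{L-i}/w_L\to1/2$ for $i\ge1$, with $|g_j|\le w_L/2$ for $j<L$. Dominated convergence gives

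$$
v_{\mathcal W}\sim\frac{1+\rho}{2(1-\rho)}\sum_\ell w_\ell^2,\qquad
v_*\sim\frac{w_L^2}2\Bigl(2+\frac1{(1-\rho)^2}\Bigr).
$$

Since $\sum_\ell w_\ell^2\sim Lw_L^2/3$,

$$
\frac{v_{\mathcal W}}{v_*}\sim\frac L3\cdot\frac{1-\rho^2}{1+2(1-\rho)^2},
$$

which is $L/6$ at the Monte Carlo rate. The constant of the protocol is of order $L^{-3}$. The optimal constant is of order $L^{-4}$, with or without adaptivity.

## 6 Conclusions

Under the moment conditions above, an empirical exponent should be fitted to all blocks of each randomisation. This needs no new function values and cannot increase the asymptotic variance. Under (1) it is the best analysis of those values in the local minimax sense. For hierarchical Gaussian errors with $\beta\le-1/2$, no other choice of points made in advance does better, and adaptive choices save at most half the cost.

The results are asymptotic in $R$ and do not establish finite-sample coverage. The hard integrands are step functions, so an algorithm that exploits the formula of a particular payoff may do better. Scrambled nets in low dimension, such as the five-asset basket of [3], satisfy Proposition 1 but fall outside the lower bounds. We have not determined the adaptive constant within $[v_*/2,v_*]$.

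## Appendix A. Proof of Proposition 1

For one randomisation put $q_\ell=\|A_\ell y\|^2/N$, and let $e$ be the mean of the entries of $y$. By (S), $\mathbb Eq_\ell=\sigma_\ell^2$ and $q_\ell$ has finite variance. With bars denoting averages over the $R$ randomisations,

$$
\tilde s_\ell^2=\bar q_\ell-\bar e^{\,2}. \tag{4}
$$

Thus $\tilde\beta$ is a smooth function of the mean of independent copies of $(q_1,\dots,q_L,e)$. Its derivative in $\bar e$ vanishes at the population mean. Its linear term is the average of independent copies of

$$
\frac12\sum_\ell w_\ell\Bigl(\frac{q_\ell}{\sigma_\ell^2}-1\Bigr)=\psi .
$$

The central limit theorem and the delta method give the normal limit.

By (S), $\mathbb E\psi_h^2=v_{\mathcal W}$ for every $h$. Taking expectations in

$$
\frac1N\sum_h\psi_h^2=\psi^2+\frac1N\sum_h(\psi_h-\psi)^2
$$

gives the variance identity.

The jackknife variance is consistent for a continuously differentiable function of a sample mean with finite second moments and positive limiting variance [15, Chapter 2]. Slutsky's lemma then gives the validity of the interval. ∎

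## Appendix B. Proof of Proposition 2

### B.1 The upper bound

Take $\delta$ small enough that, on $\mathcal F_\delta(\mu)$, each $\sigma_\ell^2$ is bounded away from zero and $\beta_{\mathcal W}$ is bounded away from the truncation limits. All constants below are uniform over this class.

The eighth moments of the errors are bounded. Rosenthal's inequality therefore gives

$$
\mathbb E\|\bar q-\sigma^2\|^4=O(R^{-2}),\qquad \mathbb E\,\bar e^{\,8}=O(R^{-4}).
$$

Let $G(u)$ be the truncation of $\frac12\sum_\ell w_\ell\log u_\ell$. It is bounded everywhere and smooth near $\sigma^2=(\sigma_\ell^2)_\ell$. Hence, for every $u$ with non-negative entries,

$$
|G(u)-G(\sigma^2)-\nabla G(\sigma^2)^\top(u-\sigma^2)|=O(\|u-\sigma^2\|^2).
$$

By (4), $\tilde\beta-\beta_{\mathcal W}$ equals $\bar\psi$ plus a remainder of $L^2$ norm $O(1/R)$. Consequently

$$
R\,\mathbb E(\tilde\beta-\beta_{\mathcal W})^2=v_{\rm blk}(f)+O(R^{-1/2}).
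$$

The variance $v_{\rm blk}(f)$ is a smooth function of the moments of $Z(f)$ of order at most four, so it equals $v_{\rm blk}(\mu)+O(\delta)$. The third absolute moment of $\psi$ is bounded, and the Berry–Esseen theorem gives the uniform normal approximation. This proves (a).

### B.2 From a parametric family to integrands

Let $(\nu_\theta)$ be translation-invariant laws on $\mathbb R^H$, indexed by $\theta$ near zero. Assume that the law of the block means of size $n_1$ under $\nu_\theta$

- does not depend on $N$ and equals $\mu$ at $\theta=0$;
- has moments of order at most eight that are smooth in $\theta$;
- has bounded moments of order sixteen.

Let $\beta(\theta)$ be the slope computed from the standard deviations of the block means under $\nu_\theta$. Draw $Y^{(1)},\dots,Y^{(K)}$ independently from $\nu_\theta$ and set

$$
f=Y_i^{(c)}\quad\text{on cell }(c,i). \tag{5}
$$

An evaluation of $f$ reveals one entry of one of these vectors.

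**Lemma 1.** *For each $\delta>0$ there are $\eta>0$ and events $E_\theta\subset\{f\in\mathcal F_\delta(\mu)\}$ such that, uniformly for $|\theta|\le\eta$,*

$$
\Pr(E_\theta^c)=O(1/K),\qquad
\mathbb E\bigl[(\beta_{\mathcal W}(f)-\beta(\theta))^2\,\mathbf 1_{E_\theta}\bigr]=O(1/K). \tag{6}
$$

*Suppose also that $\beta'(0)>0$. Suppose that, given the random choices of an algorithm $T$, its data have Fisher information at most $RJ_\eta$ on $[-\eta,\eta]$, where $J_\eta\to J$ as $\eta\to0$. Then, under (1),*

$$
\liminf R\,\mathcal R_\delta(T)\ge\beta'(0)^2/J .
$$

*Proof.* We may take $\delta$ small, since the class grows with $\delta$. By (C), the values of $f$ in one randomisation are $(Y^{(c)}_{i+h})_i$ with $(c,h)$ uniform. Each raw moment of its block means is therefore an average of $K$ independent terms, one for each $c$. By invariance, the expectation of each term is the corresponding moment under $\nu_\theta$. For orders up to eight the terms have bounded variance.

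Let $D$ be the largest deviation of these finitely many averages from their expectations. Then $\mathbb ED^2=O(1/K)$.

The integral of $f$ is one of the first moments, so the moments of $Z(f)$ are polynomials in the raw moments. For small fixed $\eta$ and $D_0$, the event $E_\theta=\{D\le D_0\}$ therefore implies both $f\in\mathcal F_\delta(\mu)$ and $|\beta_{\mathcal W}(f)-\beta(\theta)|=O(D)$. Chebyshev's inequality completes the proof of (6).

Truncate $T$ to a bounded interval that contains all slopes in the class and all $\beta(\theta)$. This does not increase its risk. By (6) and the triangle inequality,

$$
\bigl[\mathbb E_\theta(T-\beta(\theta))^2\bigr]^{1/2}\le\mathcal R_\delta(T)^{1/2}+O(K^{-1/2}). \tag{7}
$$

We use the van Trees inequality [5]. For a smooth family with Fisher information $I(\theta)$, and the prior density $p(\theta)=\eta^{-1}\cos^2(\pi\theta/2\eta)$ on $[-\eta,\eta]$, it states that

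$$
\int\mathbb E_\theta(T-\beta(\theta))^2\,p(\theta)\,d\theta\ \ge\ \frac{\bigl(\int\beta'p\bigr)^2}{\int Ip+\pi^2/\eta^2}.
$$

Apply it conditionally on the random choices of the algorithm. Since $K/R\to\infty$, (7) gives

$$\liminf R\,\mathcal R_\delta(T)\ge\Bigl(\int\beta'p\Bigr)^2\Big/J_\eta .$$

Now let $\eta\to0$. ∎

### B.3 The lower bound

We may assume $v_{\rm blk}(\mu)>0$. Under $\mu$, the variable $\psi$ is a translation-invariant function of the block errors. Let $\varphi$ be $\psi$ truncated at $\pm t$ and then centred.

Define $\nu_\theta$ by drawing the block means from $(1+\theta\varphi)\mu$ and making the vector constant on each block of size $n_1$. This family satisfies the assumptions of Section B.2.

The mean under $\nu_\theta$ is $O(\theta)$, so the derivative of $\sigma_\ell^2$ at zero is $\mathbb E_\mu[\varphi q_\ell]$. Hence $\beta'(0)=\mathbb E_\mu[\varphi\psi]$, which is positive for large $t$.

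By (C), $R$ randomisations meet at most $R$ of the vectors $Y^{(c)}$. Even if these vectors are revealed completely, the information is at most

$$
R\,\mathbb E_\mu\frac{\varphi^2}{1+\theta\varphi}\le\frac{R\,\mathbb E_\mu\varphi^2}{1-\eta\|\varphi\|_\infty}.
$$

Lemma 1 gives the lower bound $(\mathbb E_\mu\varphi\psi)^2/\mathbb E_\mu\varphi^2$. As $t\to\infty$ this tends to $\mathbb E_\mu\psi^2=v_{\rm blk}(\mu)$, which proves (b). ∎

## Appendix C. Proof of Proposition 3

### C.1 The Gaussian family

Set $H_0=\{0\}$, $A_0=I$ and $A_{L+1}=0$. The matrices $\Pi_j=A_j-A_{j+1}$, for $0\le j\le L$, are mutually orthogonal projections that sum to $I$. They commute with translations and have constant diagonals. For $j\ge1$ the rank of $\Pi_j$ is $r_j$.

With $\sigma_j^2=\rho^{j-1}$ for $1\le j\le L$ and $\sigma_{L+1}=0$, put

$$
\tau_j=\sigma_j^2-\sigma_{j+1}^2,\qquad
\lambda_j=\frac{N\tau_j}{r_j}\quad(1\le j\le L),\qquad
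\lambda_0=\lambda_1,\qquad
C=\sum_{j=0}^L\lambda_j\Pi_j .
$$

If $y\sim\mathcal N(0,C)$, a block mean of size $n_\ell$ has variance $\sum_{j\ge\ell}\tau_j=\sigma_\ell^2$. The block means of size $n_1$ have the law $\mu_\beta$, which does not depend on $N$.

For $j\ge1$ the ratio $\lambda_{j+1}/\lambda_j$ equals $2\rho$, except for the last ratio, which equals $\rho/(1-\rho)$. Since $\rho\le1/2$,

$$
\lambda_0\ge\lambda_1\ge\dots\ge\lambda_L>0. \tag{8}
$$

The coefficients in (2) are

$$
g_j=\frac{\tau_j}2\sum_{\ell\le j}\frac{w_\ell}{\sigma_\ell^2}
=\frac{\partial\beta_{\mathcal W}}{\partial\log\tau_j},
\qquad\text{and}\qquad
\psi=\sum_{j=1}^Lg_j\frac{\|\Pi_jy\|^2}{N\tau_j}.
$$

The fractions in the last sum are independent, with laws $\chi^2_{r_j}/r_j$. Hence $v_{\rm blk}(\mu_\beta)=v_*$.

We also need

$$
|g_j|\le\tfrac12w_L(1-\rho^{L-1})\le g_L\qquad(j<L). \tag{9}
$$

The first inequality follows from $|w_\ell|\le w_L$ and a geometric sum. For the second, pair $\ell$ with $L+1-\ell$ to get

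$$
2g_L=\sum_{\ell>(L+1)/2}w_\ell\,(\rho^{L-\ell}-\rho^{\ell-1}).
$$

Every term is positive, and the last one is $w_L(1-\rho^{L-1})$. In particular $v_*>0$.

Finally, define

$$
a_j=\frac{g_j}{r_j},\qquad B=\sum_{j=1}^La_j\Pi_j,\qquad
\nu_\theta=\mathcal N\bigl(0,\;C^{1/2}(I+\theta B)C^{1/2}\bigr).
$$

This family satisfies the assumptions of Section B.2. It multiplies $\tau_j$ by $1+\theta a_j$, so

$$
\beta'(0)=\sum_jg_ja_j=\frac{v_*}2,\qquad
\operatorname{tr}B^2=\sum_jr_ja_j^2=\frac{v_*}2. \tag{10}
$$

### C.2 Information under adaptive evaluation

For a positive definite matrix $\Sigma$ and a set $S$ of coordinates, let $P_S$ be the orthogonal projection onto the span of the columns of $\Sigma^{1/2}$ indexed by $S$.

**Lemma 2.** *Let $Y\sim\mathcal N(0,\Sigma^{1/2}(I+\theta M)\Sigma^{1/2})$ with $M$ symmetric. A deterministic algorithm reads $m$ distinct coordinates of $Y$, each chosen using the values already read. Let $S$ be the set it has read at the end. The Fisher information of its data satisfies*

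$$
I(0)\le\mathbb E_0\operatorname{tr}(P_SM^2).
$$

*If $S$ is fixed in advance, then $I(0)\le\frac12\operatorname{tr}(P_SM^2)$.*

*Proof.* Write $Y=\Sigma^{1/2}\zeta$. Apply Gram–Schmidt to the columns of $\Sigma^{1/2}$ in the order in which the coordinates are read. This gives orthonormal vectors $u_1,\dots,u_m$, where $u_t$ is determined by the first $t-1$ values.

The data are equivalent to the variables $\xi_t=u_t^\top\zeta$, through a map that does not involve $\theta$. At $\theta=0$ these variables are independent and standard normal.

Let $U=(u_1,\dots,u_m)$. Multiplying the successive conditional densities shows that the likelihood is the $\mathcal N(0,I+\theta U^\top MU)$ density at $\xi$, with $U$ evaluated along the observed data. With $\zeta_t=\sum_{s\le t}\xi_su_s$, the score at zero is therefore

$$
\sum_{t=1}^m\Bigl[\tfrac12(u_t^\top Mu_t)(\xi_t^2-1)+\xi_t\,u_t^\top M\zeta_{t-1}\Bigr].
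$$

The summands are martingale differences, so

$$
I(0)=\sum_t\mathbb E\Bigl[\tfrac12(u_t^\top Mu_t)^2+(u_t^\top M\zeta_{t-1})^2\Bigr]. \tag{11}
$$

Let $P_t$ project onto the span of $u_1,\dots,u_t$, and put $W_t=\|(I-P_t)M\zeta_t\|^2$. Both $u_t$ and $P_t$ are known before $\xi_t$ is seen. Hence

$$
\begin{aligned}
\mathbb E[W_t\mid\xi_1,\dots,\xi_{t-1}]
&=\|(I-P_t)M\zeta_{t-1}\|^2+\|(I-P_t)Mu_t\|^2\\
&=W_{t-1}-(u_t^\top M\zeta_{t-1})^2+\|(I-P_t)Mu_t\|^2 .
\end{aligned}
$$

Since $W_0=0$ and $W_m\ge0$, summing gives

$$
\sum_t\mathbb E(u_t^\top M\zeta_{t-1})^2\le\sum_t\mathbb E\|(I-P_t)Mu_t\|^2 .
$$

Also $(u_t^\top Mu_t)^2\le\|P_tMu_t\|^2$. Substituting both bounds in (11) yields

$$
I(0)\le\mathbb E\sum_t\|Mu_t\|^2=\mathbb E\operatorname{tr}(P_SM^2).
$$

If $S$ is fixed, then so is $U$, and

$$
I(0)=\tfrac12\|U^\top MU\|_F^2\le\tfrac12\|MU\|_F^2=\tfrac12\operatorname{tr}(P_SM^2).\qquad∎
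$$

### C.3 Incomplete copies of the rule

**Lemma 3.** *Let $\Sigma=C$ and $S\subset H$. The ratios $p_j=\operatorname{tr}(P_SA_j)/\operatorname{tr}A_j$ satisfy*

$$
|S|/N=p_0\ge p_1\ge\dots\ge p_L .
$$

*Moreover,*

$$
\operatorname{tr}(P_SB^2)\le\frac{|S|}N\operatorname{tr}B^2. \tag{12}
$$

*Proof.* Write $P_S=C^{1/2}\Gamma C^{1/2}$, where $\Gamma$ is the inverse of the submatrix $C_{SS}$, padded with zeros. Since $\operatorname{tr}P_S=|S|$, we have $p_0=|S|/N$.

Fix $j<L$. If $\Pi_j=0$, then $p_j=p_{j+1}$. Otherwise define

$$
C'=\sum_{i<j}\lambda_i\Pi_i+\lambda_jA_j ,
$$

and let $\Gamma'$ and $P'$ be the corresponding matrices for the same set $S$.

The matrix $C'$ is a combination of $A_0,\dots,A_j$, so it is block diagonal over the cosets of $H_j$. The same holds for $\Gamma'$ and $P'$. It follows that

$$
\frac{\operatorname{tr}(P'A_j)}{\operatorname{tr}A_j}
=\frac{\operatorname{tr}(P'A_{j+1})}{\operatorname{tr}A_{j+1}}
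=\frac{\mathbf 1^\top P'\mathbf 1}N=:p' .
$$

By subtraction, $\operatorname{tr}(P'\Pi_j)/\operatorname{tr}\Pi_j=p'$ as well.

By (8), $C\preceq C'$, and therefore $\Gamma\succeq\Gamma'$. For $i\le j$, both $C$ and $C'$ act as $\lambda_i$ on the range of $\Pi_i$. Thus

$$
\operatorname{tr}(P_S\Pi_i)=\lambda_i\operatorname{tr}(\Gamma\Pi_i)\ge\lambda_i\operatorname{tr}(\Gamma'\Pi_i)=\operatorname{tr}(P'\Pi_i)\qquad(i\le j).
$$

Sum these inequalities over $i\le j$ and use $\operatorname{tr}P_S=\operatorname{tr}P'=|S|$. This gives $\operatorname{tr}(P_SA_{j+1})\le\operatorname{tr}(P'A_{j+1})$. Together with the case $i=j$, we obtain

$$
p_{j+1}\le p'\le\frac{\operatorname{tr}(P_S\Pi_j)}{\operatorname{tr}\Pi_j}.
$$

The ratio $p_j$ is a weighted average of the two outer terms, so $p_j\ge p_{j+1}$.

For (12), set $a_0=0$ and write $B^2=\sum_{j=1}^L(a_j^2-a_{j-1}^2)A_j$. Define the tail sums

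$$
t_i=\sum_{j\ge i}(a_j^2-a_{j-1}^2)\operatorname{tr}A_j
=\sum_{j\ge i}\frac{g_j^2}{r_j}-a_{i-1}^2\operatorname{tr}A_i .
$$

Then $t_1=\operatorname{tr}B^2$. For $i\ge2$ we have $\operatorname{tr}A_i=r_{i-1}$, so (9) gives

$$t_i\ge g_L^2-g_{i-1}^2/r_{i-1}\ge0.$$

Summation by parts now yields

$$
\operatorname{tr}(P_SB^2)=t_1p_0-\sum_{i=1}^Lt_i\,(p_{i-1}-p_i)\le t_1p_0 .\qquad∎
$$

### C.4 The risk bounds

Draw $f$ by (5) from the family of Section C.1. Condition on the random choices of the algorithm. We may assume that it reads exactly $RN$ distinct cells, since repeated readings add nothing and extra readings can be ignored.

Apply Lemma 2 with $\Sigma=I_K\otimes C$ and $M=I_K\otimes B$. The projection $P_S$ splits over the $K$ copies of the rule. By (10) and (12), every set $S$ of $RN$ cells satisfies

$$
\operatorname{tr}(P_SM^2)\le R\operatorname{tr}B^2=Rv_*/2. \tag{13}
$$

Thus $I(0)\le\kappa Rv_*/4$, where $\kappa=1$ for a non-adaptive algorithm and $\kappa=2$ in general.

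To extend this to $|\theta_0|\le\eta$, take $\eta$ small enough that $\gamma=1-\eta\|B\|$ is positive. For $\theta$ near $\theta_0$, write $Y=Y'+Y''$ with independent centred Gaussian terms whose covariances are

$$
\gamma\,\Sigma^{1/2}\Bigl(I+\frac{\theta-\theta_0}\gamma M\Bigr)\Sigma^{1/2}
\qquad\text{and}\qquad
\Sigma^{1/2}\bigl((1-\gamma)I+\theta_0M\bigr)\Sigma^{1/2}.
$$

The second matrix is positive semidefinite and does not depend on $\theta$. Revealing $Y''$ cannot decrease the Fisher information.

Given $Y''$, the algorithm reads coordinates of $Y'$, and it remains non-adaptive if it was so before. Scaling $\Sigma$ does not change $P_S$. Lemma 2 and (13) therefore give

$$
I(\theta_0)\le\frac{\kappa Rv_*}{4\gamma^2}.
$$

Lemma 1 applies with $J=\kappa v_*/4$ and $\beta'(0)=v_*/2$. Hence

$$
\liminf R\,\mathcal R_\delta(T)\ge\frac{(v_*/2)^2}{\kappa v_*/4}=\frac{v_*}\kappa .
$$

This proves (b) and the first bound in (a).

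### C.5 The probability bound

For a fixed set $S$, diagonalise $U^\top MU$. The data become independent variables $\xi_i\sim\mathcal N(0,1+\theta b_i)$, where $|b_i|\le\|B\|$ and, by (13), $\sum_ib_i^2\le Rv_*/2$. Append further independent variables of the same form until equality holds. An estimator may ignore them.

At $\theta=h/\sqrt R$, Taylor expansion gives the log-likelihood ratio against $\theta=0$ as

$$
h\Delta_R-\frac{h^2}2\cdot\frac{v_*}4+o_P(1),\qquad
\Delta_R=\frac1{2\sqrt R}\sum_ib_i(\xi_i^2-1).
$$

Lyapunov's theorem gives $\Delta_R\Rightarrow\mathcal N(0,v_*/4)$. Both statements use only the bounds on the $b_i$. They are therefore uniform in $S$, and also hold when $S$ is chosen at random in advance.

The experiment is thus locally asymptotically normal with information $I_*=v_*/4$. The local asymptotic minimax theorem [16, Theorem 3.11.5], applied to the loss $\mathbf 1\{|x|>a'\}$, states that

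$$
\sup_{F}\ \liminf\ \max_{h\in F}\ \Pr\nolimits_{h/\sqrt R}\Bigl(\sqrt R\,\bigl|T-\beta(h/\sqrt R)\bigr|>a'\Bigr)
\ge2\Phi\Bigl(-\frac{a'\sqrt{I_*}}{\beta'(0)}\Bigr),
$$

where $F$ ranges over finite subsets of $\mathbb R$. By (10), the right side equals $2\Phi(-a'/\sqrt{v_*})$.

By (6) and (1), the random integrand lies in $\mathcal F_\delta(\mu_\beta)$ with probability tending to one, and $\beta_{\mathcal W}(f)-\beta(h/\sqrt R)=o_P(R^{-1/2})$. For $a'>a$, each probability on the left is therefore at most

$$
\sup_{f\in\mathcal F_\delta(\mu_\beta)}\Pr\bigl(\sqrt R\,|T-\beta_{\mathcal W}(f)|>a\bigr)+o(1).
$$

Letting $a'\downarrow a$ proves the second bound in (a). ∎
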